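# The Regret Frontier of Model Routing for Unknown Mixtures of Source Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A router that assigns prompts to specialized models should match the specialists on every mixture of their domains. Dann, Mansour, Marinov and Mohri [2025] achieve this for $k$ domains, when a class of log-covering number $d$ contains the domain posteriors. Their worst-case excess regret is of order $\sqrt{(d+k)/n_{(1)}}$, where $n_{(1)}$ is the smallest sample size. We give an algorithm with excess regret of order $\sqrt{\log k/n_{(2)}}+(d+\log k)/n_{(1)}$, where $n_{(2)}$ is the *second* smallest sample size. No margin or noise condition is needed. More generally, we determine which vectors $(\varepsilon_1,\dots,\varepsilon_k)$ of per-domain excess regrets can be guaranteed with sample sizes $n_1,\dots,n_k$. Up to logarithmic factors, it is necessary and sufficient that $n_i\varepsilon_i\gtrsim d$ for every domain and $(\varepsilon_i+\varepsilon_j)(n_i\varepsilon_i+n_j\varepsilon_j)\gtrsim1$ for every pair. In particular, with unequal sample sizes all domains can simultaneously beat their own rates $1/\sqrt{n_i}$. For equal sample sizes, our worst-case bound is optimal up to a universal constant.

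## 1 Introduction

Fine-tuning produces many language models, each strong on its own task. A router combines them by choosing one model per prompt. The proportions of the tasks at deployment are rarely known, so the router has to work for all of them.

Dann et al. [2025] treat this as a multiple-source adaptation (MSA) problem [Mansour et al., 2008]. Their main theorem, applied to the domain comparator (their Option B), bounds the regret on a mixture by the average regret of the domain experts plus a statistical error. That error grows with the square root of the complexity of the router class, and its worst case is set by the smallest dataset. Datasets can be very unbalanced: those in their experiments have between 106 and 69,563 prompts. How much regret must each domain really bear?

We answer this question up to logarithmic factors, with three findings.

1. The complexity of the class needs to enter only at the rate $1/n_i$.
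2. What remains is a constraint on *pairs* of domains. The router has to choose between two experts only where their domains overlap, and there both datasets are informative. The cost of this choice can be moved from one domain to the other.
3. There is no further constraint. One algorithm attains every vector of regrets that meets the individual and pairwise conditions.

Related work, including the origins of our tools, is discussed in Appendix A. Besides Dann et al. [2025], the closest results are in multi-group learning [Tosh and Hsu, 2022; Sun et al., 2026]. There, group membership is observed, and rates faster than $1/\sqrt{n_i}$ are obtained under realizability or Bernstein conditions on the losses. Here the domain of a test prompt is hidden, and the scores are arbitrary bounded random variables.

Section 2 states the problem and the bound to be improved. Section 3 describes the algorithm, and Section 4 gives upper and lower bounds. The proofs of the theorems are in Appendix C.

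## 2 Problem Formulation

### 2.1 Model Routing

We use the setting of Dann et al. [2025]. There are $k\ge2$ distributions $D_1,\dots,D_k$ over prompts $\mathcal X$, a finite set $\Pi$ of models, and an expert $\pi_i\in\Pi$ for each domain. The expected score of $\pi$ on $x$ is $v(\pi,x)\in[0,1]$, whichever domain produced $x$. We write $v(\pi,D)=\mathbb E_{x\sim D}\,v(\pi,x)$.

The learner receives $n_i\ge1$ independent samples $(x,r)$ from each domain $i$, with $x\sim D_i$, $r\in[0,1]^k$ and $\mathbb E[r_j\mid x]=v(\pi_j,x)$. It returns a router $f\colon\mathcal X\to\Delta_k$, whose value is $v(\pi_f,x)=\sum_jf(j|x)\,v(\pi_j,x)$. On a mixture $D_\lambda=\sum_i\lambda_iD_i$, the regret is
$$\operatorname{reg}(\pi_f,D_\lambda)=\max_{\pi\in\Pi}v(\pi,D_\lambda)-v(\pi_f,D_\lambda).$$

The domain comparator $\pi_B^*$ is told the domain of each prompt and uses its expert. Its value is $\sum_i\lambda_iv(\pi_i,D_i)$. Define the *excess regret* on domain $i$ by $\mathcal L_i(f)=v(\pi_i,D_i)-v(\pi_f,D_i)$. Then
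$$\operatorname{reg}(\pi_f,D_\lambda)=\operatorname{reg}(\pi_B^*,D_\lambda)+\sum_i\lambda_i\mathcal L_i(f),\qquad \operatorname{reg}(\pi_B^*,D_\lambda)\le\sum_i\lambda_i\operatorname{reg}(\pi_i,D_i).\tag{1}$$
So the vector $(\mathcal L_i(f))_i$ determines the regret on all mixtures.

### 2.2 Domain Posteriors and the Existing Guarantee

The domain posterior of a mixture is $f_{\lambda,D}(i|x)=\lambda_i\frac{dD_i}{dD_\lambda}(x)$. Suppose that a convex class $\mathcal F$ contains $f_{\lambda,D}$ for every $\lambda$. For Option B, Theorem 1 of Dann et al. [2025], in the detailed form of their Theorem 3, bounds $\sum_i\lambda_i\mathcal L_i$ by an optimization error plus
$$O\Bigg(\sqrt{\frac{k\log(1/\delta)}{n_{(1)}}}+\sqrt{\sum_i\frac{\lambda_i^2\log(\mathcal C_{\mathcal F}/\delta)}{n_i}}+\max_i\frac{\lambda_i\log(\mathcal C_{\mathcal F}/\delta)}{n_i}\Bigg).\tag{2}$$
Here $n_{(1)}\le n_{(2)}\le\cdots$ are the ordered sample sizes. The first term is their bound on the value of the empirical game. The quantity $\mathcal C_{\mathcal F}$ is a covering number for the distance $\sup_x\|f(x)-f'(x)\|_1$. We take it at scale $1/N$, where $N=\sum_in_i$.

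We will need only one posterior. Let $p_i=n_i/N$ and $q^*=f_{p,D}$. Our algorithm takes any finite set $\mathcal Q$ of maps $\mathcal X\to\Delta_k$. For $\delta\in(0,1/2]$, define
$$\gamma=\min_{q\in\mathcal Q}\mathbb E_{x\sim D_p}\|q(x)-q^*(x)\|_1,\qquad \Gamma=1+\log\frac{|\mathcal Q|}{\delta}+N\gamma .$$
The learner need not know $\gamma$. If $q^*\in\mathcal F$ and $\mathcal Q$ is a minimal $1/N$-cover of $\mathcal F$, then $\Gamma\le2+\log(\mathcal C_{\mathcal F}/\delta)$.

Throughout, $L=\log(k/\delta)$ and $\ell=\log(N/\delta)$, so that $1\le L\le\ell$. We assume $N\ge8$, write $q_i(x)$ for $q(i|x)$, and set $0/0=0$.

## 3 Algorithm

The algorithm takes target tolerances $\varepsilon\in(0,1]^k$. Put $m_i=n_i\varepsilon_i$. There are two modes, which set a parameter $\beta$ and a set $B$ of domains. With $P=\{i:n_i\varepsilon_i^2<\beta/8\}$, they are
$$\text{Mode I: }\ \beta=L,\ B=\emptyset;\qquad\qquad\text{Mode II: }\ \beta=\ell^3,\ B=P.$$
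The domains in $P$ ask for more accuracy than their own samples would ordinarily give. Mode II handles more tolerance vectors, and Mode I has a smaller logarithmic factor.

The algorithm makes one pass over pooled data. In each round, it routes to expert $i$ in proportion to the product of a *confidence*, which estimates $q_i^*(x)$, and a *domain weight*.

**Confidences.** We maintain a distribution $\rho_t$ over pairs $(q,S)$ with $q\in\mathcal Q$ and $S\subseteq[k]$. The set $S$ is a guess of which domains are being harmed by estimation error. Initially $\rho_1(q,S)=\alpha(S)/|\mathcal Q|$, where $\alpha(S)=k^{-|S|}(1+1/k)^{-k}$. Define the following functions of $x$:
$$\bar q_{t,i}=\mathbb E_{\rho_t}[q_i],\qquad u^q_{t,i}=\min\{q_i,3\bar q_{t,i}\},\qquad \hat a_{t,i}=\mathbb E_{\rho_t}[u^q_{t,i}\mid i\in S].$$
The confidence is $a_{t,i}=\hat a_{t,i}$ as long as $\sum_{s<t}a_{s,i}(x_s)\le10n_i$. Otherwise domain $i$ is *retired* and $a_{t,i}=0$.

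Let $f_t$ be the router of round $t$, and let $(x_t,r_t)$ be the sample, drawn from domain $I_t$. Put $g_{t,i}=r_{t,i}-\langle f_t(x_t),r_t\rangle$. With all functions evaluated at $x_t$, define
$$Y_t(q,S)=\sum_{i\in S}(u^q_{t,i}-\hat a_{t,i})g_{t,i},\qquad W_t(q,S)=\sum_{i\in S}\frac{(u^q_{t,i}-\hat a_{t,i})^2}{\bar q_{t,i}},$$
$$\psi_{t,i}(q)=\frac{q_i-\bar q_{t,i}}{q_i+\bar q_{t,i}},\qquad H_t(q)=\sum_{i=1}^k\frac{(q_i-\bar q_{t,i})^2}{q_i+\bar q_{t,i}}.$$
The update is
$$\rho_{t+1}\propto\rho_tU_t,\qquad U_t=\Big(1+\frac{\psi_{t,I_t}}4\Big)^{1/2}\exp\Big(\frac{Y_t+W_t/8-H_t}{128}\Big).\tag{3}$$
The first factor favors models that predict the domain label. The term $Y_t$ favors models under which the domains in $S$ suffer more regret than the confidences report.

**Domain weights.** Let
$$\mu_{t,i}=a_{t,i}(x_t)/m_i,\qquad z_{t,i}=\mu_{t,i}\,g_{t,i},\qquad V_{t,i}=\sum_{s\le t}z_{s,i}^2 .$$
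Choose $j_t\in\arg\max_{i\in P}\mu_{t,i}$. Put $\nu_t=\mu_{t,j_t}$ in Mode I and $\nu_t=0$ in Mode II. If $P$ is empty, put $j_t=0$ and $\nu_t=0$. Every domain except $j_t$ is charged for variance:
$$c_{t,i}=\mu_{t,i}(\mu_{t,i}+\nu_t)\,\mathbf 1\{i\ne j_t\}.$$
Each domain also receives a bonus $\varphi_{t,i}=\Phi_i(V_{t,i})-\Phi_i(V_{t-1,i})$, where
$$\Phi_i(V)=\beta V/2\quad(i\notin B),\qquad \Phi_i(V)=9\sqrt{81+\ell V}-81\quad(i\in B).$$
With $y_t=z_t+\varphi_t-2\beta c_t$ and $\eta=\beta/25$, the weights follow the regularized leader:
$$w_t=\arg\max_{w\in\Delta_k}\Big\langle w,\sum_{s<t}y_s\Big\rangle-\frac{h(w)}\eta,\qquad h(w)=\sum_iw_i\log w_i-\sum_{i\in B}\log w_i.\tag{4}$$

> **Algorithm 1: Routing with prescribed tolerances**
>
> **Input:** the datasets, $\mathcal Q$, $\varepsilon$, $\delta$ and the mode.
>
> **For** $t=1,\dots,T=\lfloor N/8\rfloor$:
> 1. Compute $a_t$ and $w_t$. Define $f_t(i|x)\propto w_{t,i}\,a_{t,i}(x)/m_i$, taking $f_t(x)$ uniform if all these numbers vanish.
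> 2. Draw $I_t\sim p$ and take the next unused sample $(x_t,r_t)$ of domain $I_t$. If none is left, stop and return any router.
> 3. Compute $y_t$ and update $\rho_t$ by (3).
>
> **Return** $\bar f=\frac1T\sum_tf_t$.

**Implementation.** Given $q$, the law of $S$ under $\rho_t$ remains a product distribution. A round therefore takes $O(k|\mathcal Q|)$ operations and one convex optimization over $\Delta_k$. At test time, only the sampled expert is called.

## 4 Theoretical Analysis

### 4.1 Admissible Tolerances

**Definition 1.** A vector $\varepsilon\in(0,1]^k$ is *$\beta$-admissible* if $n_i\varepsilon_i\ge\beta$ for all $i$ and
$$(\varepsilon_i+\varepsilon_j)(n_i\varepsilon_i+n_j\varepsilon_j)\ge\beta\qquad\text{for all }i\ne j.$$
It is *strongly $\beta$-admissible* if, in addition, $(n_i+n_j)\varepsilon_i\varepsilon_j\ge\beta$ for all $i\ne j$.

The class $\mathcal Q$ plays no role in this definition. The restriction to $i\neq j$ matters, since the case $i=j$ would force $\varepsilon_i\gtrsim1/\sqrt{n_i}$.

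### 4.2 Guarantees

**Theorem 1.** *There is a universal constant $C$ with the following property. Run Algorithm 1 in Mode I with a strongly $L$-admissible $\varepsilon$, or in Mode II with an $\ell^3$-admissible $\varepsilon$. Then, with probability at least $1-8\delta$,*
$$\sum_in_i\big(\mathcal L_i(\bar f)-C\varepsilon_i\big)_+\le C\,\Gamma.\tag{5}$$
*On this event, simultaneously for all $\lambda\in\Delta_k$,*
$$\operatorname{reg}(\pi_{\bar f},D_\lambda)\le\operatorname{reg}(\pi_B^*,D_\lambda)+C\sum_i\lambda_i\varepsilon_i+C\,\Gamma\max_i\frac{\lambda_i}{n_i}.\tag{6}$$

When $q^*\in\mathcal F$, the last term of (6) is the last term of (2). Both square-root terms of (2) are replaced by $\sum_i\lambda_i\varepsilon_i$. One choice of tolerances gives a direct comparison.

**Corollary 1.** *Assume $q^*\in\mathcal F$ and $n_{(1)}\ge L$. With probability at least $1-8\delta$, Algorithm 1 with suitable inputs satisfies, for all $\lambda\in\Delta_k$,*
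$$\operatorname{reg}(\pi_{\bar f},D_\lambda)\le\sum_i\lambda_i\operatorname{reg}(\pi_i,D_i)+O\Bigg(\sum_i\lambda_i\sqrt{\frac{\log(k/\delta)}{\max\{n_i,n_{(2)}\}}}+\max_i\frac{\lambda_i\log(k\,\mathcal C_{\mathcal F}/\delta)}{n_i}\Bigg).$$

*Proof.* Use Mode I, a minimal $1/N$-cover of $\mathcal F$, and $\varepsilon_i=\max\{L/n_i,\sqrt{L/\max\{n_i,n_{(2)}\}}\}$. If $i\neq j$ and $n_i\le n_j$, then $n_j\ge n_{(2)}$, so $\varepsilon_i,\varepsilon_j\ge\sqrt{L/n_j}$. Hence $\varepsilon$ is strongly $L$-admissible. The entry $L/n_i$ exceeds the square root for at most one domain, and its contribution is absorbed by the last term. ∎

For every $\lambda$, this error is at most a constant times (2). The assumption is also weaker, since $\mathcal F$ need not be convex and has to contain only one posterior. For two domains, the square-root term is of order $\sqrt{L/(n_1+n_2)}$, however the samples are divided.

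Other tolerances give other trade-offs.

- **Any one domain can be given a fast rate.** If $n_{(1)}\ge\ell^3$, take $\varepsilon_i=\ell^3/n_i$ for a designated $i$, and $\varepsilon_j=\sqrt{\ell^3/n_j}$ for $j\ne i$. This vector is $\ell^3$-admissible.
- **All domains can beat their own square-root rates.** For $k=2$, $n_1=n\ge L$ and $n_2=n^3$, the vector $\varepsilon=(L/n_1,\ n_2^{-2/3})$ is strongly $L$-admissible.

| Excess regret | Dann et al. [2025], from (2) | This paper |
|---|---|---|
| Worst mixture | $\sqrt{(d+k)/n_{(1)}}$ | $\sqrt{\log k/n_{(2)}}+(d+\log k)/n_{(1)}$ |
| Worst mixture, all $n_i=n$ | $\sqrt{(d+k)/n}$ | $\sqrt{\log k/n}+d/n$ |
| Designated domain $i$ | $\sqrt{d/n_i}+\sqrt{k/n_{(1)}}$ | $(d+\log^3N)/n_i$ |

*Table 1: Orders of the guarantees for constant $\delta$ and $1\le d=\log\mathcal C_{\mathcal F}\le n_{(1)}$. The last row assumes $n_{(1)}\ge\ell^3$.*

### 4.3 Lower Bounds

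Fix $n_1,\dots,n_k$ and an integer $M\ge1$. Call $\varepsilon$ *attainable* if some learner has the following property. Given the datasets and any class $\mathcal Q$ with $q^*\in\mathcal Q$ and $|\mathcal Q|\le M$, it returns, with probability at least $7/8$, a router satisfying $\mathcal L_i\le\varepsilon_i$ for all $i$. The learner may be randomized and may return any router.

**Theorem 2.** *Let $\varepsilon\in(0,1/32]^k$ be attainable. Then:*

*(a) $(\varepsilon_i+\varepsilon_j)(n_i\varepsilon_i+n_j\varepsilon_j)\ge2^{-10}$ for all $i\ne j$.*

*(b) $n_i\varepsilon_i\ge\frac1{64}\big\lfloor\log M/\log(2N+1)\big\rfloor$ for all $i$.*

*(c) If all $n_i=n$ and all $\varepsilon_i=\varepsilon_0$, then $n\varepsilon_0\ge\frac1{64}\lfloor\log_2M\rfloor$ and $n\varepsilon_0^2\ge2^{-10}\log\big(\tfrac74\lfloor k/2\rfloor\big)$.*

In the hard instances every expert is optimal on its own domain, so these are lower bounds on the regret itself. The two theorems together locate the frontier.

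**Corollary 2.** *There are universal constants $c_1,c_2>0$ such that the following holds for $M\ge2N+1$ and $\varepsilon\in(0,1/32]^k$. Let*
$$\Lambda(\varepsilon)=\min\Big\{\min_i\frac{n_i\varepsilon_i}{\log M},\ \min_{i\ne j}\,(\varepsilon_i+\varepsilon_j)(n_i\varepsilon_i+n_j\varepsilon_j)\Big\}.$$
*Then $\varepsilon$ is attainable if $\Lambda(\varepsilon)\ge c_2\log^3N$, and it is not attainable if $\Lambda(\varepsilon)<c_1/\log N$.*

*Moreover, for every $M\geq1$ and equal sample sizes $n$, the best attainable common tolerance is*
$$\Theta\Big(\min\Big\{1,\ \sqrt{\frac{\log k}n}+\frac{\log M}n\Big\}\Big).$$

*Proof.* Take $\delta=1/64$, so that $\Gamma=O(1+\log M)$ and $\ell=O(\log N)$. For large $c_2$, the vector $\varepsilon/(2C)$ is $\ell^3$-admissible and $C\Gamma/n_i\le\varepsilon_i/2$. Then (5) shows that $\varepsilon$ is attainable. The converse follows from Theorem 2(a,b). For equal sizes, combine Theorem 2(c) with Theorem 1 for $\varepsilon_i=\sqrt{L/n}$. The upper bound is trivial when $n<L$. ∎

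## 5 Conclusion

For the domain comparator, the statistical cost of routing has two parts. Each domain pays about $d/n_i$ to be recognized, and each pair of domains shares the cost of comparing its two experts. Up to logarithmic factors, these are the only costs.

The results are statistical, and we report no experiments. Algorithm 1 enumerates $\mathcal Q$ and may return a router outside $\mathcal F$, whereas the method of Dann et al. [2025] works through an online learning oracle. For unequal sample sizes, a polylogarithmic gap remains. Our comparison is with their guarantee under population posteriors. We do not claim to dominate their variant that assumes $\mathcal F$ contains the *empirical* posteriors, or to obtain fast rates for their pointwise comparator (Option A). Appendix B gives what our method does yield for that comparator and for badly misspecified classes.

## A Related Work

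**Multiple-source adaptation.** Our routers have the distribution-weighted form introduced by Mansour et al. [2008]. Hoffman et al. [2021] compute such rules from density estimates. Cortes et al. [2021] use a domain classifier instead, with an estimation error of square-root order. Dann et al. [2025] learn the router through a min-max game, building on Mohri et al. [2019] and Agarwal and Zhang [2022]. The setting, the comparator and the posterior assumption used here are theirs.

**Multi-distribution and multi-group learning.** With adaptive sampling, agnostic multi-distribution learning takes $\tilde\Theta((d+k)/\varepsilon^2)$ samples for VC dimension $d$ [Zhang et al., 2024; Peng, 2024]. Hanashiro et al. [2026] obtain bounds of the form $d/\varepsilon+k/\varepsilon^2$, which resemble our equal-size rate. They assume bounded label noise and output a separate classifier for each source. Blum and Lykouris [2020] and Tosh and Hsu [2022] reduce learning with observed groups to sleeping experts, and Sun et al. [2026] prove fast rates for this reduction under a group-wise Bernstein condition. Chatterji et al. [2022] give nonparametric settings in which the minority sample size governs the excess risk over the Bayes classifier. Our dependence on $n_{(2)}$ is possible because the comparator is a given expert for each domain.

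**Regret frontiers.** In online learning, one can have constant regret to a designated benchmark at a small cost against the others [Even-Dar et al., 2008; Sani et al., 2014]. Koolen [2013] and Lattimore [2015] study attainable regret vectors for experts and for bandits. Our designated-domain bound is a statistical counterpart of the first phenomenon. The frontier here depends on the sample sizes, the domains must be inferred from the prompts, and the guarantees concern population values with high probability.

**Techniques.** Routing in proportion to weight times confidence is the specialist reduction [Freund et al., 1997; Blum and Mansour, 2007]. Second-order bounds for it appear in Gaillard et al. [2014]. Tilting a posterior by a reward term is the idea of feel-good Thompson sampling [Zhang, 2022]. The bounded substitute for the likelihood ratio in (3) is in the spirit of ρ-estimation [Baraud et al., 2017]. Adding a log-barrier to the entropy follows Bubeck et al. [2018]. Lee et al. [2020] and Foster et al. [2020] use increasing learning rates or bonuses to pay for coordinates of small weight, as our bonus $\varphi_t$ does. The lower bounds use standard two-point and Assouad-type arguments [Tsybakov, 2009].

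## B Extensions to Other Settings

In this section each domain has $2n_i$ samples, split into equal halves, and $n_{(1)}\ge L$.

**Misspecified classes.** When $\gamma$ is large, one can fall back on the router $f'$ of Dann et al. [2025]. Train $\bar f$ and $f'$ on the first halves, and estimate $\mathcal L_i(\bar f)$ by its empirical value $\widehat{\mathcal L}_i$ on the second. By Hoeffding's inequality, with probability at least $1-\delta$ all errors are at most $s_i=\sqrt{2\log(2k/\delta)/n_i}$. Let $\Gamma_0=2+\log(|\mathcal Q|/\delta)$. Return $\bar f$ if
$$\sum_in_i(\widehat{\mathcal L}_i-C\varepsilon_i-s_i)_+\le C\,\Gamma_0,$$
and return $f'$ otherwise.

If $\gamma\le1/N$, the test passes on the event (5), so Theorem 1 is preserved with failure probability $9\delta$. For arbitrary $\gamma$, a router that passes satisfies (6) with $\Gamma_0$ in place of $\Gamma$ and an extra term $2\sum_i\lambda_is_i$. If the test fails, the output has the guarantee of Theorem 1 of Dann et al. [2025].

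**Other comparators.** Theorem 1 allows any fixed experts. Let $\mathcal F'$ be a finite class of routers, and let $f^{(i)}\in\mathcal F'$ maximize the empirical score on the first half of domain $i$. Run Algorithm 1 on the second halves with experts $\pi_{f^{(i)}}$, scores $\langle f^{(i)}(x),r\rangle$ and $\varepsilon_i=\sqrt{L/n_i}$. By Hoeffding's inequality and (5), with probability at least $1-9\delta$ the resulting router $f$ satisfies, for all $\lambda$,
$$v(\pi_f,D_\lambda)\ge\sum_i\lambda_i\max_{f''\in\mathcal F'}v(\pi_{f''},D_i)-O\Bigg(\sum_i\lambda_i\sqrt{\frac{\log(k|\mathcal F'|/\delta)}{n_i}}+\Gamma\max_i\frac{\lambda_i}{n_i}\Bigg).$$
For either option of Dann et al. [2025], this replaces the population value of the min-max game by the average of the per-domain optima, which is never larger.

## C Theoretical Analysis

We bound the error of the confidences in C.1 and the regret of the domain weights in C.2. These are combined in C.3, and C.4 proves the lower bounds.

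Extend each dataset to an infinite i.i.d. sequence and run Algorithm 1 on the extended data. The triples $(I_t,x_t,r_t)$ are then i.i.d., with $x_t\sim D_p$ and $I_t\mid x_t\sim q^*(x_t)$. All lemmas refer to this run. We write $\mathbb E_t$ for expectation given the rounds before $t$. The objects $\rho_t$, $w_t$, $a_t(\cdot)$ and $f_t(\cdot)$ are determined by those rounds. In both modes, $n_i\ge m_i\ge\beta\ge L$.

**Lemma 1.** *(a) Let $X_t$ be adapted, $\theta>0$ and $\theta|X_t|\le1/2$. With probability at least $1-\delta'$,*
$$\sum_t\mathbb E_tX_t\le\sum_t(X_t+\theta X_t^2)+\frac{\log(1/\delta')}\theta.$$
*(b) Let $Z$ be a sum of independent $[0,1]$-valued variables. Then $Z\le2\mathbb EZ+\log(1/\delta)$ with probability at least $1-\delta$. If $\mathbb EZ\le n/8$, then $\mathbb P(Z>n)\le e^{-n}$.*

*Proof.* For $|u|\le1/2$ we have $e^{-u-u^2}\le1-u$. Hence $\mathbb E_t\exp(\theta\mathbb E_tX_t-\theta X_t-\theta^2X_t^2)\le1$, and Markov's inequality applied to the product gives (a). For (b), use $\mathbb Ee^{\theta Z}\le\exp((e^\theta-1)\mathbb EZ)$ with $\theta=1$ and with $\theta=2$. ∎

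### C.1 Analysis of the Confidences

For $a,b\ge0$, let $\chi(a,b)=(a-b)^2/(a+b)$. We use two inequalities:
$$a\le3b+\chi(a,b),\qquad(\min\{a,3b\}-b)^2\le4b\,\chi(a,b).\tag{7}$$
The first follows from $(a-3b)(a+b)\le(a-b)^2$. For the second, use $a+b\le4b$ when $a\le3b$, and $\chi(a,b)\ge b$ when $a>3b$.

**Lemma 2.** *In every round and for every outcome, $\mathbb E_{\rho_t}U_t\le1$.*

*Proof.* Drop the index $t$. Since $|g_i|\le1$ and $\sum_i\bar q_i=1$, Cauchy–Schwarz gives $Y^2\le W$. Since $u_i^q,\hat a_i\in[0,3\bar q_i]$, we have $W\le9$. Also $0\le H\le2$.

The conditional mean $\hat a_i$ minimizes the conditional squared error. With (7), this gives
$$\mathbb E_\rho\big[\mathbf 1\{i\in S\}(u_i^q-\hat a_i)^2\big]\le\mathbb E_\rho(u_i^q-\bar q_i)^2\le4\bar q_i\,\mathbb E_\rho\chi(q_i,\bar q_i).$$
Thus $\mathbb E_\rho W\le4\mathbb E_\rho H$. Let $X=(Y+W/8-H)/64$. Then $|X|\le1$, $\mathbb E_\rho X\le-\mathbb E_\rho H/128$, and
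$$\mathbb E_\rho X^2\le\frac3{64^2}\,\mathbb E_\rho\Big[W+\frac{9W}{64}+2H\Big]\le\frac{20}{64^2}\,\mathbb E_\rho H\le\frac{\mathbb E_\rho H}{128}.$$
As $e^X\le1+X+X^2$, we obtain $\mathbb E_\rho e^X\le1$.

Next, $\psi_i(q)$ is concave in $q_i$ and vanishes at $\bar q_i$, so $\mathbb E_\rho\psi_i\le0$ for each $i$. By Cauchy–Schwarz,
$$(\mathbb E_\rho U)^2\le\mathbb E_\rho[1+\psi_I/4]\;\mathbb E_\rho e^X\le1.\qquad∎$$

Let $q^\circ\in\mathcal Q$ attain the minimum defining $\gamma$.

**Lemma 3.** *With probability at least $1-3\delta$, we have $3\sum_tH_t(q^\circ)\le128\,\Gamma$ and, for all $S\subseteq[k]$,*
$$\sum_{i\in S}\sum_t\mathbb E_t\big[(q_i^*(x_t)-\hat a_{t,i}(x_t))\,g_{t,i}\big]\le140\,(\Gamma+|S|\log k).$$

*Proof.* All quantities are evaluated at $q^\circ$. By Lemma 2, $\rho_1(q^\circ,S)\prod_tU_t\le\rho_{T+1}(q^\circ,S)\le1$. Hence, for every $S$,
$$\sum_t(Y_t+W_t/8-H_t)\le128\log\frac{|\mathcal Q|}{\alpha(S)}-64\sum_t\log(1+\psi_{t,I_t}/4).\tag{8}$$
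Note that $\log(1/\alpha(S))\le1+|S|\log k$.

We now bound the last sum, again dropping $t$. The identities $\sum_i(q_i^\circ+\bar q_i)\psi_i=0$ and $\sum_i(q_i^\circ-\bar q_i)\psi_i=H$ give $\sum_iq_i^\circ\psi_i=H/2$. Also $\sum_iq_i^\circ\psi_i^2\le H$. For $|u|\le1/4$ we have $(1+u)^{-1/2}\le1-u/2+u^2/2$, so
$$\sum_iq_i^\circ(1+\psi_i/4)^{-1/2}\le1-H/16+H/32=1-H/32.$$
The numbers $\xi_i=e^{H/32}(1+\psi_i/4)^{-1/2}$ lie in $[0,2]$ and satisfy $\sum_iq_i^\circ\xi_i\le1$. Therefore $\sum_iq_i^*\xi_i\le1+\|q^*(x_t)-q^\circ(x_t)\|_1$, and $\mathbb E_t\xi_{t,I_t}\le1+\gamma$. By Markov's inequality, $\sum_t\log\xi_{t,I_t}\le N\gamma+\log(1/\delta)$ with probability at least $1-\delta$. Inserting this in (8) gives, for all $S$,
$$\sum_t(Y_t+W_t/8+3H_t)\le128\,(\Gamma+|S|\log k).\tag{9}$$
The case $S=\emptyset$ is the first claim.

Apply Lemma 1(a) to $Y_t(q^\circ,S)$ with $\theta=1/8$ and $\delta'=\delta\alpha(S)$, and to $H_t$ with $\theta=1/4$ and $\delta'=\delta$. With probability at least $1-2\delta$, for all $S$,
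$$\sum_t\mathbb E_t[Y_t+H_t]\le\sum_t\big(Y_t+W_t/8+\tfrac32H_t\big)+12\log(1/\delta)+8+8|S|\log k.\tag{10}$$
By (7), $0\le q_i^\circ-u_i^{q^\circ}\le\chi(q_i^\circ,\bar q_i)$. Therefore
$$\sum_{i\in S}(q_i^*-\hat a_i)g_i\le\|q^*(x_t)-q^\circ(x_t)\|_1+H+Y.$$
Take conditional expectations, sum over $t$, and use (9) and (10). ∎

**Lemma 4.** *On the event of Lemma 3, outside a further event of probability at most $2\delta$, the set $R$ of domains retired in some round $t\le T$ satisfies $\sum_{i\in R}n_i\le146\,\Gamma$.*

*Proof.* We have $\mathbb E\sum_tq_i^*(x_t)=Tp_i\le n_i/8$ and $e^{-n_i}\le\delta/k$. By Lemma 1(b), with probability at least $1-2\delta$,
$$\sum_tq_i^*(x_t)\le n_i\ \text{ for all }i,\qquad\sum_t\|q^*(x_t)-q^\circ(x_t)\|_1\le2\Gamma.$$
For $i\in R$, the first inequality in (7) gives
$$10n_i<3\sum_t\bar q_{t,i}\le9n_i+\sum_t\big(9|q_i^\circ-q_i^*|+3\chi(q_i^\circ,\bar q_{t,i})\big),$$
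with functions evaluated at $x_t$. Summing over $R$ yields $\sum_{i\in R}n_i\le18\Gamma+128\Gamma$. ∎

### C.2 Analysis of the Domain Weights

By construction,
$$0\le a_{t,i}\le1,\qquad\sum_ta_{t,i}(x_t)\le11n_i,\qquad|z_{t,i}|\le\mu_{t,i}\le1/\beta,\qquad\langle w_t,z_t\rangle=0.\tag{11}$$
For $i\in P$, the sum $\sum_t\mu_{t,i}^2$ can be too large for the usual second-order analysis. The next lemma shows that exempting one domain per round is enough. This is where the pairwise conditions are used.

**Lemma 5.** *We have $|P|\le2\ell$, and $\sum_tc_{t,j}\le176/\beta$ for every $j$.*

*Proof.* Expand
$$(\varepsilon_i+\varepsilon_j)(m_i+m_j)=n_i\varepsilon_i^2+n_j\varepsilon_j^2+(n_i+n_j)\varepsilon_i\varepsilon_j.$$
For distinct $i,j\in P$, admissibility therefore gives
$$\max\{n_i,n_j\}\,\varepsilon_i\varepsilon_j\ge3\beta/8.\tag{12}$$
In Mode I, (12) holds for all distinct $i,j$.

Let $i,j\in P$ be distinct with $n_i\le n_j$. By (12), $n_j\varepsilon_i\varepsilon_j$ exceeds both $3n_j\varepsilon_j^2$ and $3n_i\varepsilon_i^2$. Thus
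$$\varepsilon_i>3\varepsilon_j,\qquad m_j>3m_i.\tag{13}$$
Since $1\le m_i\le N$, it follows that $|P|\le1+\log N\le2\ell$.

Suppose that $j\in P$, or that we are in Mode I. For $i\in P\setminus\{j\}$, (11) and (12) give
$$\sum_t\mu_{t,i}\mu_{t,j}\le\frac{11\min\{n_i,n_j\}}{m_im_j}=\frac{11}{\max\{n_i,n_j\}\varepsilon_i\varepsilon_j}\le\frac{88}{3\beta}.$$
The denominator $\max\{n_i,n_j\}\varepsilon_i\varepsilon_j$ equals $m_j\varepsilon_i$ when $n_i\le n_j$, and $\varepsilon_jm_i$ otherwise. By (13), within each of these two groups of indices $i$, any two denominators differ by a factor of at least 3. Summing two geometric series gives
$$\sum_t\sum_{i\in P\setminus\{j\}}\mu_{t,i}\mu_{t,j}\le2\cdot\frac32\cdot\frac{88}{3\beta}=\frac{88}\beta.\tag{14}$$

If $j\in P$, then $c_{t,j}\le2\mu_{t,j}\mu_{t,j_t}\mathbf 1\{j\ne j_t\}$, and (14) proves the claim. If $j\notin P$, then $\sum_t\mu_{t,j}^2\le11/(n_j\varepsilon_j^2)\le88/\beta$. The remaining sum $\sum_t\mu_{t,j}\nu_t$ vanishes in Mode II and is bounded by (14) in Mode I. ∎

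**Lemma 6.** *For every outcome and every $i$, $\ \sum_tz_{t,i}+\Phi_i(V_{T,i})\le560$.*

*Proof.* Define $\|y\|_t^2=\sum_{i\notin B}w_{t,i}y_i^2+\sum_{i\in B}w_{t,i}^2y_i^2$.

*Step 1: the charges cover the variance.* We claim that
$$\|z_t\|_t^2\le2\langle w_t,c_t\rangle.\tag{15}$$
Each $i\ne j_t$ contributes at most $w_{t,i}\mu_{t,i}^2$. If $P\neq\emptyset$, the identity $\langle w_t,z_t\rangle=0$ gives $w_{t,j_t}|z_{t,j_t}|\le\sum_{i\ne j_t}w_{t,i}\mu_{t,i}$. In Mode I, the index $j_t$ therefore contributes at most $\nu_t\sum_{i\ne j_t}w_{t,i}\mu_{t,i}$. In Mode II we have $j_t\in B$, so it contributes at most
$$\Big(\sum_{i\ne j_t}w_{t,i}\mu_{t,i}\Big)^2\le\sum_{i\ne j_t}w_{t,i}\mu_{t,i}^2.$$
This proves (15).

*Step 2: the bonuses.* In both modes $0\le\Phi_i'\le\beta/2$, so $0\le\varphi_{t,i}\le\beta z_{t,i}^2/2\le|z_{t,i}|/2$. Also $c_{t,i}\le2/\beta^2$. Hence $|y_{t,i}|\le6/\beta$ and
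$$\|y_t\|_t^2\le\tfrac92\|z_t\|_t^2+8\beta^2\sum_iw_{t,i}c_{t,i}^2\le25\langle w_t,c_t\rangle.\tag{16}$$
For $i\in B$ we also have $\varphi_{t,i}\le9\ell z_{t,i}^2/\sqrt{81+\ell V_{t,i}}$. The inequality $ab\le\beta a^2/2+b^2/(2\beta)$, with $a=w_{t,i}|z_{t,i}|$, then yields
$$\langle w_t,\varphi_t\rangle\le\frac\beta2\|z_t\|_t^2+\kappa_t,\qquad\kappa_t=\frac{81\ell}{2\beta}\sum_{i\in B}\frac{\ell z_{t,i}^2}{81+\ell V_{t,i}}.$$
Combining this with (11), (15), (16) and $\eta=\beta/25$, we get
$$\langle w_t,y_t\rangle+\eta\|y_t\|_t^2\le\kappa_t.\tag{17}$$
In Mode I, $\kappa_t=0$. In Mode II, $\ell V_{T,i}\le N$, and comparison with an integral gives
$$\sum_t\kappa_t\le\frac{81\ell}{2\beta}\,|B|\log(1+N)\le81.$$

*Step 3: the regularized leader.* Let $\Psi(Z)=\max_{w\in\Delta_k}\{\langle w,Z\rangle-h(w)/\eta\}$ and $Z_t=\sum_{s\le t}y_s$. The maximizer $w_t$ has positive coordinates. With $D_h$ the Bregman divergence of $h$, first-order optimality gives
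$$\Psi(Z_t)-\Psi(Z_{t-1})=\langle w_t,y_t\rangle+\max_{w\in\Delta_k}\big\{\langle w-w_t,y_t\rangle-D_h(w,w_t)/\eta\big\}.$$
The divergence is a sum of nonnegative one-dimensional terms. Keep only the entropy term for $i\notin B$ and only the barrier term for $i\in B$. Then maximize over each $w_i>0$ separately. Since $\eta|y_{t,i}|\le1/2$, the respective maxima satisfy
$$\frac{w_{t,i}(e^{\eta y_{t,i}}-1-\eta y_{t,i})}\eta\le\eta w_{t,i}y_{t,i}^2,\qquad\frac{-\log(1-\eta w_{t,i}y_{t,i})-\eta w_{t,i}y_{t,i}}\eta\le\eta w_{t,i}^2y_{t,i}^2.$$
By (17), $\Psi(Z_T)\le\Psi(0)+81\le(\log k)/\eta+81\le106$.

Fix $i$ and take $w=(1-1/N)e_i+\mathbf 1/(Nk)$. Then $h(w)\le|B|\log(Nk)\le4\beta$, and $\langle w,Z_T\rangle\ge Z_{T,i}-12T/(N\beta)\ge Z_{T,i}-2$. Thus $Z_{T,i}\le106+100+2=208$. By Lemma 5,
$$\sum_tz_{t,i}+\Phi_i(V_{T,i})=Z_{T,i}+2\beta\sum_tc_{t,i}\le208+352=560.\qquad∎$$

**Lemma 7.** *With probability at least $1-2\delta$, $\ \sum_t\mathbb E_tz_{t,i}\le641$ for all $i$.*

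*Proof.* For $i\notin B$, apply Lemma 1(a) with $\theta=\beta/2$ and $\delta'=\delta/k$. Lemma 6 bounds the result by $560+2L/\beta\le562$.

For $i\in B$, apply Lemma 1(a) with each $\theta_s=2^{-s-1}\ell$, $s=0,\dots,N-1$, and $\delta'=\delta/N^2$. There are at most $N^2$ pairs $(i,s)$, and $\log(1/\delta')\le2\ell$. Let $\sigma=\sqrt{1+\ell V_{T,i}}\in[1,N]$ and choose $s$ with $\sigma\le2^s<2\sigma$. Then
$$\sum_t(\mathbb E_tz_{t,i}-z_{t,i})\le\theta_sV_{T,i}+\frac{2\ell}{\theta_s}\le\frac\sigma2+8\sigma\le\Phi_i(V_{T,i})+81.$$
Lemma 6 completes the proof. ∎

### C.3 Proof of Theorem 1

Domain $i$ is drawn $Tp_i\le n_i/8$ times in expectation. By Lemma 1(b), with probability at least $1-\delta$ no dataset runs out, and the actual run equals the extended run. Together with Lemmas 3, 4 and 7, the total failure probability is at most $8\delta$. We work outside these failure events.

Since $q_i^*\,dD_p=p_i\,dD_i$ and $\mathbb E[r_{t,j}\mid x_t]=v(\pi_j,x_t)$,
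$$G_i:=\sum_t\mathbb E_t[q_i^*(x_t)g_{t,i}]=p_i\sum_t\mathcal L_i(f_t)=Tp_i\,\mathcal L_i(\bar f).$$
If $i\notin R$, then $\hat a_{t,i}=a_{t,i}$ as functions in every round. Hence
$$G_i=m_i\sum_t\mathbb E_tz_{t,i}+\sum_t\mathbb E_t\big[(q_i^*(x_t)-\hat a_{t,i}(x_t))g_{t,i}\big].$$
Apply Lemma 7, and Lemma 3 with $S=\{i\notin R:G_i>781m_i\}$. Since $\log k\le m_i$, we obtain
$$\sum_{i\notin R}(G_i-781m_i)_+\le140\,\Gamma.$$
For $i\in R$, use $G_i\le Tp_i\le n_i$ and Lemma 4. Altogether,
$$\sum_i(G_i-781m_i)_+\le286\,\Gamma.$$
As $Tp_i\ge n_i/16$, this proves (5) with $C=16\cdot781$. We have not optimized the constant. Finally,
$$\sum_i\lambda_i\mathcal L_i(\bar f)\le C\sum_i\lambda_i\varepsilon_i+\Big(\max_i\frac{\lambda_i}{n_i}\Big)\sum_in_i\big(\mathcal L_i(\bar f)-C\varepsilon_i\big)_+,$$
and (1) gives (6). ∎

### C.4 Proof of Theorem 2

In all instances, $\Pi=\{\pi_1,\dots,\pi_k\}$ and unspecified scores are 0. Each domain puts its remaining mass, always at least $1/2$, on a private prompt where its own expert scores 1. Then $v(\pi_i,D_i)\ge1/2\ge v(\pi_j,D_i)$ for $j\neq i$, so $\mathcal L_i(f)=\operatorname{reg}(\pi_f,D_i)$. Private prompts contribute nonnegatively to $\mathcal L_i$. We say that the learner *succeeds* if $\mathcal L_i\le\varepsilon_i$ for all $i$.

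We use the Bretagnolle–Huber inequality [Tsybakov, 2009, Chapter 2]: for any test between laws $\mathbb P$ and $\mathbb P'$, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.

**Part (a).** Assume $\varepsilon_i\ge\varepsilon_j$. The two domains share a prompt $x_0$, with $D_i(x_0)=1/2$ and $D_j(x_0)=\varepsilon_j/(2\varepsilon_i)$. At $x_0$, expert $i$ scores $1/2$. Expert $j$ has a Bernoulli score of mean $1/2+\sigma\theta$, where $\theta=8\varepsilon_i\le1/4$ and $\sigma\in\{-1,1\}$ is unknown. The posterior does not depend on $\sigma$, so $|\mathcal Q|=1$ suffices.

If $\sigma=-1$, then $\mathcal L_i(f)\ge4\varepsilon_i(1-f(i|x_0))$. If $\sigma=1$, then $\mathcal L_j(f)\ge4\varepsilon_j(1-f(j|x_0))$. Success therefore forces $f(i|x_0)\ge3/4$ in the first case and $f(i|x_0)\le1/4$ in the second. So the learner yields a test for $\sigma$ with both error probabilities at most $1/8$.

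The divergence between the two Bernoulli laws is $2\theta\log\frac{1+2\theta}{1-2\theta}\le16\theta^2$. The expected number of samples at $x_0$ is $(m_i+m_j)/(2\varepsilon_i)$. Hence the divergence between the two laws of the data satisfies
$$\mathrm{KL}\le512\,\varepsilon_i(m_i+m_j).\tag{18}$$
The Bretagnolle–Huber inequality requires $\mathrm{KL}\ge\log2$, which proves (a).

**Part (b).** Fix $j\ne i$ and integers $b\ge1$, $K\ge2$ with $K^b\le M$. Use the prompts $[b]\times[K]$ and a hidden vector $s\in[K]^b$. Call the $b$ prompts $(l,s_l)$ *special* and the others *ordinary*. Domain $i$ puts mass $16\varepsilon_i/b$ on each special prompt, where expert $i$ scores 1. Domain $j$ puts mass $16\varepsilon_j/(b(K-1))$ on each ordinary prompt, where expert $j$ scores 1. The posterior is determined by $s$, so one class of size $K^b$ serves for all $s$.

Let $E=\{x\in[b]\times[K]:f(i|x)\ge1/2\}$. Then $\mathcal L_i(f)$ is at least $8\varepsilon_i$ times the fraction of special prompts outside $E$. Likewise, $\mathcal L_j(f)$ is at least $8\varepsilon_j$ times the fraction of ordinary prompts inside $E$. On success, both fractions are at most $1/8$. Thus, for every $s$, both have expectation at most $1/4$.

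If $s$ and $s'$ differ only in coordinate $l$, the total variation distance between the laws of the data is at most
$$\tau=\frac{16}b\Big(m_i+\frac{m_j}{K-1}\Big).$$
Consequently $\mathbb P_s((l,s_l)\in E)\le\mathbb P_{s'}((l,s_l)\in E)+\tau$. Average over uniform $s$, uniform $l$ and uniform $s'_l\ne s_l$. Given $s$, the prompt $(l,s_l)$ is a uniform special prompt. Given $s'$, it is a uniform ordinary prompt. We obtain $3/4\le1/4+\tau$, that is,
$$m_i+\frac{m_j}{K-1}\ge\frac b{32}.\tag{19}$$
Take $K=2N+1$ and $b=\lfloor\log M/\log K\rfloor$. There is nothing to prove if $b=0$. Otherwise $m_j/(K-1)\le1/64\le b/64$, and (b) follows.

**Part (c).** The first inequality is (19) with $K=2$ and $b=\lfloor\log_2M\rfloor$, and it is trivial if $b=0$.

For the second, form $J=\lfloor k/2\rfloor$ disjoint pairs of domains. Give each pair its own copy of the instance in part (a), with independent uniform signs. A successful router determines all the signs. The pairs are independent, so the posterior of the signs is a product, and the best probability of guessing them all is the product of the best individual probabilities. By (18) and the Bretagnolle–Huber inequality,
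$$\frac78\le\Big(1-\tfrac14e^{-1024\,n\varepsilon_0^2}\Big)^J.$$
Hence $\frac J4e^{-1024\,n\varepsilon_0^2}\le\log(8/7)\le1/7$, which is the claim. ∎
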